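\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assump}{Assumption}
\newtheorem*{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\mA}{\mathcal{A}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\upk}{\overline{\kappa}}
\newcommand{\downk}{\underline{\kappa}}

\title{A short proof of contraction for spike and slab variational Bayes\\ in high dimensional logistic regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ray, Szab\'o and Clara (2020) showed that a mean-field spike and slab variational Bayes (VB) posterior contracts at the optimal rate, in $\ell_2$ and prediction loss, in sparse logistic regression. They first establish exponential tail bounds for the exact posterior and then transfer these to its approximation. We give a short self-contained proof, under the same assumptions, that needs no estimate for the exact posterior. An upper and a lower bound on the variational objective combine into one inequality controlling both the Kullback-Leibler risk and the model size. The theorem then follows from Markov's inequality. Our bounds are non-asymptotic and depend more mildly on the compatibility constants.
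\end{abstract}

\section{Introduction}

Consider independent binary labels $Y_1,\dots,Y_n$ attached to fixed feature vectors $x_1,\dots,x_n\in\R^p$ through the logistic model
\begin{equation}\label{model}
P_\theta(Y_i=1)=\Psi(x_i^T\theta),\qquad \Psi(t)=\frac{e^t}{1+e^t}.
\end{equation}
The dimension $p$ may far exceed $n$, but only $s_0$ coordinates of the true parameter are non-zero. A model selection prior expresses this sparsity at the price of a posterior with $2^p$ mixture components. Mean-field variational Bayes (VB) replaces that posterior by the nearest product of spike and slab distributions.

The main theorem of Ray, Szab\'o and Clara \cite{rsc} states that, for priors with Laplace slabs, this approximation contracts at rate $\sqrt{s_0\log p/n}$ for well-conditioned, normalized designs. Their proof goes through the exact posterior. It bounds the posterior dimension, obtains exponential contraction from the testing theory of Atchad\'e \cite{atchade}, bounds the Kullback-Leibler (KL) divergence between the VB and exact posteriors, and applies a transfer theorem from \cite{rayszabo}.

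We prove the same theorem by working only with the variational objective. We bound its minimum from above by evaluating it at a Gaussian centered at the truth. We bound it from below by tilting the prior, which brings out the cone familiar from the LASSO. Half of the curvature of the likelihood suffices to absorb the contribution of this cone, and the other half remains in the inequality as a bound on the risk. The calculation that controls the model size thus gives the contraction rate as well, and the other three stages can be dropped. Beyond calculus, we use only the inequalities of Hoeffding, Pinsker and Markov and the non-negativity of the KL divergence.

\textbf{Related work}. We know of no proof of the theorem other than the original one. Its route through the exact posterior is also taken for linear and grouped linear regression in \cite{rayszabo,komodromos}, and general theory of this kind is developed in \cite{zhanggao}. Comparing the objective with its value at a distribution centered at the truth is standard for exponential weights and tempered posteriors \cite{dalalyan,alquier,yang}, whereas the likelihood here is not tempered.

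The closest argument is that of Huang, Zhang and Zhang \cite{huang} for Gaussian linear regression. They use such a comparison as a distributional form of the basic inequality for the LASSO (\cite{buhlmann}, Chapter 6), and so already avoid tests and contraction of the exact posterior. They work with a different prior and assume a bound on the size of the signal. Their proof uses the quadratic log-likelihood, a separate change of measure for the model size and the product form of the variational family. Li, Golub and Lu \cite{li} also bound the expected prediction error and model size in the linear model, for Gaussian slabs and bounded coefficients. Neither result covers model \eqref{model}.

Two of our ingredients are borrowed. Recentering the Laplace slabs at the truth with a quarter of their rate comes from the posterior dimension bound of Castillo, Schmidt-Hieber and van der Vaart \cite{castillo}, adapted to logistic regression in \cite{atchade}. Our curvature estimate is a variant of the self-concordance bound of Bach \cite{bach}. We prove both in the form needed. Our contribution is to show that, applied to the variational objective, they give the whole theorem.

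\textbf{Organization}. Section \ref{sec:setup} sets out the assumptions and Section \ref{sec:results} states the results. Section \ref{sec:discussion} compares the two proofs. The complete proof is in Section \ref{sec:proofs}, and Section \ref{sec:further} records some further consequences.

\section{Problem setup}\label{sec:setup}

\textbf{Notation}. The design matrix $X\neq0$ has rows $x_i^T$ and columns $X_{\cdot j}$, and $p\geq2$. Put $\|X\|=\max_j\|X_{\cdot j}\|_2$ and $\|X\|_\infty=\max_{i,j}|X_{ij}|$. A vector $\theta\in\R^p$ has support $S_\theta$ and restriction $\theta_S$ to a set $S$ of coordinates. We write $\KL(Q\|P)=\int\log\frac{dQ}{dP}\,dQ$. The setting throughout is that of \cite{rsc}.

\begin{assump}
The labels $Y=(Y_1,\dots,Y_n)$ have law $P_{\theta_0}$, where $\theta_0\in\R^p$ has support $S_0$ of size $s_0\geq1$.
\end{assump}

Prediction loss is measured by $\|p_\theta-p_0\|_n^2=\frac1n\sum_{i=1}^n(\Psi(x_i^T\theta)-\Psi(x_i^T\theta_0))^2$.

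\subsection{The prior and the variational family}

Under the prior $\Pi$, the support $S$ has size $s\sim\pi_p$ and is uniform given its size. Given $S$, the coordinates in $S$ are independent with density $\frac\lambda2e^{-\lambda|u|}$, and the others vanish. For constants $A_1,\dots,A_4>0$ and $\alpha\geq2$, the conditions on the prior are
\begin{gather}
A_1p^{-A_3}\pi_p(s-1)\leq\pi_p(s)\leq A_2p^{-A_4}\pi_p(s-1),\qquad s=1,\dots,p,\label{prior_cond}\\
2\|X\|\sqrt{\log p}\leq\lambda\leq\alpha\|X\|\sqrt{\log p}.\label{lambda}
\end{gather}
It is convenient to absorb $A_1$ and $A_2$ into the exponents. With
$$a=A_4-\frac{\log(4A_2)}{\log p},\qquad b=A_3-\frac{\log A_1}{\log p},$$
condition \eqref{prior_cond} gives $\pi_p(0)>0$, $b>a$ and
\begin{equation}\label{prior_ab}
p^{-bs}\leq\pi_p(s)/\pi_p(0)\leq4^{-s}p^{-as},\qquad s=0,\dots,p.
\end{equation}
The VB posterior $Q^*$ is a minimizer of $\KL(Q\|\Pi(\cdot|Y))$ over the family
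$$\Q=\Big\{\prod_{j=1}^p\big[\gamma_jN(\mu_j,\sigma_j^2)+(1-\gamma_j)\delta_0\big]:\ \gamma_j\in[0,1],\ \mu_j\in\R,\ \sigma_j^2>0\Big\}.$$

\subsection{Conditions on the design matrix}

Let $W$ be the diagonal matrix with $W_{ii}=\Psi(x_i^T\theta_0)(1-\Psi(x_i^T\theta_0))$. With $h$ ranging over the non-zero vectors of $\R^p$ and $s\geq1$, the compatibility constants are
$$\downk=\inf_{\|h_{S_0^c}\|_1\leq7\|h_{S_0}\|_1}\frac{\|W^{1/2}Xh\|_2^2}{\|X\|^2\|h\|_2^2},\quad
\downk(s)=\inf_{|S_h|\leq s}\frac{\|W^{1/2}Xh\|_2^2}{\|X\|^2\|h\|_2^2},\quad
\upk(s)=\sup_{|S_h|\leq s}\frac{\|Xh\|_2^2}{\|X\|^2\|h\|_2^2}.$$
The function $\downk(\cdot)$ is non-increasing. Since $W_{ii}\leq1/4$, taking coordinate vectors for $h$ shows that
\begin{equation}\label{trivial}
\downk\leq1/4,\qquad\downk(s)\leq1/4,\qquad\upk(s)\geq1.
\end{equation}
The design condition at level $L>0$, which requires both denominators to be positive, is
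\begin{equation}\label{design}
\|X\|\geq\alpha\max\left(\frac{50(L+2)\|X\|_\infty}{\downk((L+1)s_0)},\frac{64}{3\downk}\right)s_0\sqrt{\log p}.
\end{equation}

\section{Main results}\label{sec:results}

We begin with the theorem to be reproved, in which $n,p\to\infty$.

\begin{theorem}[Theorem 1 of \cite{rsc}]\label{thm:main}
Assume \eqref{prior_cond}, \eqref{lambda} and \eqref{design} with $L=M_n$. Then
\begin{align*}
E_{\theta_0}Q^*\left(\theta:\|\theta-\theta_0\|_2\geq\frac{M_n^{1/2}}{\downk(M_ns_0)}\frac{\sqrt{s_0\log p}}{\|X\|}\right)&=O(C_\kappa/M_n)+o(1),\\
E_{\theta_0}Q^*\left(\theta:\|p_\theta-p_0\|_n\geq\frac{\sqrt{M_n\upk(M_ns_0)}}{\downk(M_ns_0)}\sqrt{\frac{s_0\log p}{n}}\right)&=O(C_\kappa/M_n)+o(1),
\end{align*}
where
\begin{align*}
C_\kappa&=L_0\left(\frac{\upk(L_0s_0)}{\downk((1+4L_0/A_4)s_0)^2}+\frac1{\downk(L_0s_0)}\right),\\
L_0&=2\max\left\{\frac{A_4}5,\frac{1.1+4\alpha^2/\downk+2A_4+\log(4+\upk(s_0))}{A_4}\right\}.
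\end{align*}
Both expectations therefore tend to zero when $C_\kappa/M_n\to0$.
\end{theorem}

We deduce this from a finite sample statement. For $M\geq1$, let $\Theta_M$ be the set of $\theta\in\R^p$ satisfying \emph{at least one} of the inequalities
\begin{equation}\label{bad}
|S_\theta|>(M-1)s_0,\qquad\|p_\theta-p_0\|_n\geq\sqrt{\frac{Ms_0\log p}{n}},\qquad\|\theta-\theta_0\|_2\geq\frac{2\sqrt{Ms_0\log p}}{\downk(Ms_0)^{1/2}\|X\|}.
\end{equation}

\begin{theorem}\label{thm:finite}
Assume \eqref{prior_cond}, \eqref{lambda}, $p^{A_4}\geq8A_2$ and \eqref{design} with $L=M\geq1$. Set $K=2b+36\alpha^2/\downk$. Then
\begin{equation}\label{tail}
E_{\theta_0}Q^*(\Theta_M)\leq\max(1,2/a)\frac KM+\frac2p.
\end{equation}
If $M\geq1/\downk$, then moreover, with $P_{\theta_0}$-probability at least $1-2/p$,
\begin{equation}\label{moment}
\int\Big[\KL(P_{\theta_0}\|P_\theta)+a|S_\theta|\log p\Big]dQ^*(\theta)\leq Ks_0\log p.
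\end{equation}
\end{theorem}

\begin{remark}
Theorem \ref{thm:finite} sharpens Theorem \ref{thm:main} in three ways. The constant $C_\kappa$ becomes a multiple of $1/\downk$, the $\ell_2$ radius involves $\downk(Ms_0)^{-1/2}$ in place of $\downk(Ms_0)^{-1}$, and the prediction radius is free of compatibility constants. The second entry of the maximum in \eqref{design} is used only to ensure that $\downk>0$.
\end{remark}

\section{Discussion}\label{sec:discussion}

The proof in \cite{rsc} consists of Lemmas 1--5 and 7--12 of that paper, which draw on Theorems 3 and 4 of \cite{atchade} and Theorem 5 of \cite{rayszabo}. Its authors single out the bound on $\KL(Q^*\|\Pi(\cdot|Y))$ as the hardest step. That bound requires a data-dependent model with enough posterior mass, a Gaussian approximation to the posterior on this model, and a localization argument to compare normalizing constants.

We never bound this divergence. It is enough to compare two values of the objective, and the marginal likelihood cancels in the comparison. The same goes for the term $\lambda\|\theta_0\|_1$, which is why no bound on the signal is needed. There are no tests or packing numbers, and the only probabilistic statement about the data is a bound on the score.

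The argument does rely on the lower bound in \eqref{lambda}, which lets the slab dominate the score. Like the original, it needs $n\gtrsim s_0^2\log p$ for normalized designs, and it does not show that a particular algorithm finds $Q^*$.

\section{Proofs}\label{sec:proofs}

Throughout, $h=\theta-\theta_0$. Let $g(t)=\log(1+e^t)$, so that $g'=\Psi$ and $g''=\Psi(1-\Psi)\leq1/4$. The log-likelihood is $\ell(\theta)=\sum_i[Y_ix_i^T\theta-g(x_i^T\theta)]$, and its gradient at $\theta_0$ is the score $\xi=X^T(Y-E_{\theta_0}Y)$. By Taylor's formula,
\begin{equation}\label{taylor}
\ell(\theta_0)-\ell(\theta)=D(\theta)-\xi^Th,\qquad D(\theta)=\sum_{i=1}^n(x_i^Th)^2\int_0^1(1-t)\,g''(x_i^T\theta_0+tx_i^Th)\,dt.
\end{equation}
Taking expectations shows that $D(\theta)=\KL(P_{\theta_0}\|P_\theta)$. Pinsker's inequality $\KL(\mathrm{Ber}(u)\|\mathrm{Ber}(v))\geq2(u-v)^2$, applied to each label, and the bound $g''\leq1/4$ give
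\begin{equation}\label{sandwich}
2n\|p_\theta-p_0\|_n^2\leq D(\theta)\leq\tfrac18\|Xh\|_2^2.
\end{equation}
Each $\xi_j$ is a sum of independent centered variables with ranges of length $|X_{ij}|$, so Hoeffding's inequality gives $P_{\theta_0}(|\xi_j|>t)\leq2e^{-2t^2/\|X\|^2}$. By \eqref{lambda} and a union bound,
\begin{equation}\label{event}
P_{\theta_0}(\mA)\geq1-2/p,\qquad\text{where }\mA=\{\|\xi\|_\infty\leq\lambda/2\}.
\end{equation}

\subsection{Upper and lower bounds for the variational objective}

For a distribution $Q$ with finite first moment, define
$$F(Q)=\KL(Q\|\Pi)+\int\big[D(\theta)-\xi^Th\big]dQ(\theta).$$
The integral is finite because $\ell$ is Lipschitz. By Bayes' formula and \eqref{taylor}, $F(Q)$ differs from $\KL(Q\|\Pi(\cdot|Y))$ by a term that does not depend on $Q$. Hence $Q^*$ minimizes $F$ over $\Q$. Both bounds below contain the constant
$$F_0=\lambda\|\theta_0\|_1-\log\pi_p(0).$$

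\begin{lemma}\label{lem:upper}
Assume \eqref{prior_cond} and \eqref{lambda}. Then $F(Q^*)\leq F_0+(b+2)s_0\log p$.
\end{lemma}

\begin{proof}
Let $Q_0\in\Q$ have coordinates $N(\theta_{0,j},\lambda^{-2})$ for $j\in S_0$ and $\delta_0$ otherwise. By \eqref{prior_ab}, the support $S_0$ has prior probability $w=\pi_p(s_0)/\binom p{s_0}\geq\pi_p(0)p^{-(b+1)s_0}$. Using $|\theta_j|\leq|\theta_{0,j}|+|h_j|$ and $u-u^2/2\leq1/2$, we have $Q_0$-almost surely
$$\frac{dQ_0}{d\Pi}(\theta)=\frac1w\prod_{j\in S_0}\sqrt{\frac2\pi}\,e^{\lambda|\theta_j|-\lambda^2h_j^2/2}\leq\frac1w\,e^{\lambda\|\theta_0\|_1+s_0/2}.$$
Thus $\KL(Q_0\|\Pi)\leq F_0+(b+1)s_0\log p+s_0/2$. The $h_j$ are independent and centered under $Q_0$, so \eqref{sandwich} and \eqref{lambda} give
$$\int\big[D-\xi^Th\big]dQ_0\leq\frac18\int\|Xh\|_2^2\,dQ_0\leq\frac{s_0\|X\|^2}{8\lambda^2}\leq\frac{s_0}{32\log p}.$$
Since $\frac12+\frac1{32\log p}\leq\log p$ for $p\geq2$, the claim follows from $F(Q^*)\leq F(Q_0)$.
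\end{proof}

\begin{lemma}\label{lem:lower}
Assume \eqref{prior_cond} and $p^{A_4}\geq8A_2$, and set $\Delta(\theta)=\frac\lambda4(7\|h_{S_0}\|_1-\|h_{S_0^c}\|_1)$. On $\mA$, every $Q$ with finite first moment satisfies
$$F(Q)\geq F_0-\log4+\int\Big[D(\theta)-\Delta(\theta)+\frac a2|S_\theta|\log p\Big]dQ(\theta).$$
\end{lemma}

\begin{proof}
We tilt the prior by $e^f$, where
$$f(\theta)=\lambda\|\theta\|_1-\frac\lambda4\|h\|_1+\frac a2|S_\theta|\log p.$$
The first term cancels the exponent of the Laplace slabs. To integrate $e^f$, condition on the support $S$, discard the factor $e^{-\lambda\|h_{S^c}\|_1/4}\leq1$, and use $\int\frac\lambda2e^{-\lambda|u-\theta_{0,j}|/4}du=4$ for each $j\in S$. The assumption $p^{A_4}\geq8A_2$ means that $p^a\geq2$, so by \eqref{prior_ab},
$$\int e^fd\Pi\leq\sum_{s=0}^p\pi_p(s)4^sp^{as/2}\leq\pi_p(0)\sum_{s\geq0}2^{-s/2}\leq4\pi_p(0).$$
The KL divergence of $Q$ from the probability measure proportional to $e^fd\Pi$ is non-negative. Therefore
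$$\KL(Q\|\Pi)\geq\int f\,dQ-\log\int e^fd\Pi\geq\int f\,dQ-\log(4\pi_p(0)).$$
Finally, $\|\theta\|_1\geq\|\theta_0\|_1-\|h_{S_0}\|_1+\|h_{S_0^c}\|_1$, and $\xi^Th\leq\frac\lambda2\|h\|_1$ on $\mA$. Hence
$$f(\theta)-\xi^Th\geq\lambda\|\theta_0\|_1-\Delta(\theta)+\frac a2|S_\theta|\log p.$$
Insert the last two displays into the definition of $F$.
\end{proof}

\subsection{Curvature and contraction}

The next estimate will be applied twice, once on the cone defining $\downk$ and once to sparse vectors.

\begin{lemma}\label{lem:curv}
If $0<r\leq\|h\|_2$ and $r\|X\|_\infty\|h\|_1\leq\|h\|_2$, then
$$D(\theta)\geq\frac r{e\|h\|_2}\|W^{1/2}Xh\|_2^2.$$
\end{lemma}

\begin{proof}
Put $\tau=r/\|h\|_2\leq1$, so that $|x_i^Th|\leq\|X\|_\infty\|h\|_1\leq1/\tau$. Since $|(\log g'')'|=|1-2\Psi|\leq1$, we have $g''(x_i^T\theta_0+tx_i^Th)\geq W_{ii}e^{-t/\tau}$ for $t\geq0$. Now use \eqref{taylor} and
\[\int_0^1(1-t)e^{-t/\tau}dt\geq\int_0^\tau(1-t/\tau)e^{-t/\tau}dt=\tau/e.\qedhere\]
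\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:finite}]
If $M<1/\downk$, the right-hand side of \eqref{tail} exceeds one. So let $M\geq1/\downk\geq4$. We then have
\begin{equation}\label{design2}
50\alpha Ms_0\|X\|_\infty\sqrt{\log p}\leq\downk(Ms_0)\|X\|,\qquad200\lambda s_0\|X\|_\infty\leq\downk\|X\|^2.
\end{equation}
The first inequality follows from \eqref{design}. It implies the second by \eqref{lambda}, $\downk(Ms_0)\leq1/4$ and $1/M\leq\downk$.

\textbf{Absorbing $\Delta$.} We claim that for every $\theta\in\R^p$,
\begin{equation}\label{absorb}
2\Delta(\theta)\leq D(\theta)+35(\alpha^2/\downk)s_0\log p.
\end{equation}
Set $r=10\lambda\sqrt{s_0}/(\downk\|X\|^2)$. By Cauchy-Schwarz, $2\Delta(\theta)\leq\frac72\lambda\sqrt{s_0}\|h\|_2$. Together with \eqref{lambda}, this proves \eqref{absorb} when $\|h\|_2<r$. The claim is also clear when $\Delta(\theta)\leq0$. In the remaining case, $\|h\|_2\geq r$ and $h$ lies in the cone defining $\downk$, so $\|h\|_1\leq8\sqrt{s_0}\|h\|_2$. Since $8r\sqrt{s_0}\|X\|_\infty\leq1$ by \eqref{design2}, Lemma \ref{lem:curv} applies and yields
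$$D(\theta)\geq\frac{\downk\|X\|^2r\|h\|_2}e=\frac{10}e\lambda\sqrt{s_0}\|h\|_2\geq2\Delta(\theta).$$

\textbf{The moment bound.} Write $R(\theta)=D(\theta)+a|S_\theta|\log p\geq0$. On $\mA$, Lemmas \ref{lem:upper} and \ref{lem:lower} give
$$\int\big[R+D-2\Delta\big]dQ^*\leq2(b+2)s_0\log p+2\log4\leq(2b+8)s_0\log p.$$
By \eqref{absorb} and $\alpha^2/\downk\geq16$, it follows that $\int R\,dQ^*\leq Ks_0\log p$ on $\mA$. In view of \eqref{event}, this proves \eqref{moment}.

\textbf{The tail bound.} By Markov's inequality and \eqref{event}, the bound \eqref{tail} follows once we show that
$$R(\theta)\geq\min(1,a/2)Ms_0\log p\qquad\text{for all }\theta\in\Theta_M.$$
Under the first inequality in \eqref{bad} this holds because $M-1\geq M/2$, and under the second it holds by \eqref{sandwich}. Suppose then that the first fails and the third holds, and now let $r$ be the right-hand side of the third. Then $|S_h|\leq Ms_0$, so $\|h\|_1\leq\sqrt{Ms_0}\|h\|_2$. Since $r\sqrt{Ms_0}\|X\|_\infty\leq\downk(Ms_0)^{1/2}/(25\alpha)\leq1$ by \eqref{design2}, Lemma \ref{lem:curv} yields
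\[R(\theta)\geq D(\theta)\geq\frac{\downk(Ms_0)\|X\|^2r^2}e=\frac4eMs_0\log p.\qedhere\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By \eqref{trivial}, $C_\kappa\geq4L_0\geq16+32\alpha^2/(A_4\downk)$. In particular, there is nothing to prove if $M_n<1$. Otherwise, \eqref{trivial} shows that both sets in the theorem are contained in $\Theta_{M_n}$. As $p\to\infty$, we have $a\to A_4$, $b\to A_3$ and eventually $p^{A_4}\geq8A_2$. Thus $\max(1,2/a)K=O(\alpha^2/\downk)=O(C_\kappa)$, with implied constants depending only on $A_3$ and $A_4$, and \eqref{tail} gives both assertions.
\end{proof}

\section{Further consequences}\label{sec:further}

This section is not needed for Theorems \ref{thm:main} and \ref{thm:finite}.

\subsection{The other theorems of Ray, Szab\'o and Clara}

\textbf{Model size}. Theorem 3 of \cite{rsc} gives the bound $O(C_\kappa/M_n)+o(1)$ for the set $\{|S_\theta|\geq M_ns_0\}$. This set is also contained in $\Theta_{M_n}$, so the last proof covers it.

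\textbf{Predictive mean}. Let $\hat p^*(x)=\int\Psi(x^T\theta)dQ^*(\theta)$. Whenever \eqref{moment} holds, Jensen's inequality and \eqref{sandwich} give
$$\|\hat p^*-p_0\|_n^2\leq\frac{Ks_0\log p}{2n}.$$
The radius in Theorem 2 of \cite{rsc} is at least $\sqrt{M_ns_0\log p/n}$, so that theorem follows when $M_n\geq K$. For $M_n<K=O(C_\kappa)$ its conclusion is trivial.

\textbf{Finite sample bounds}. Theorem 4 of \cite{rsc} also follows, provided $p\geq1/A_1$. That theorem has a free parameter, which we call $k$, and assumes \eqref{design} at a level $L_k\geq\max(1,k/a)$. Its radii exceed those in \eqref{bad} for $M=L_k$. Its probability bounds are at least $2\zeta_n/(ks_0\log p)+2/p$, with $\zeta_n$ defined by Lemmas 7 and 11 there. Writing $B=1+A_3$, that definition and \eqref{trivial} give
$$\zeta_n\geq9B^2\Big(2+\frac{4\alpha^2}{a\downk}\Big)s_0\log p.$$
If $p\geq1/A_1$, then $a<b\leq B$ and hence $\zeta_n\geq BKs_0\log p$. It remains to note that the right-hand side of \eqref{tail} is at most $2BK/k+2/p$.

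\subsection{Other approximations}

The definition of $Q^*$ was used only in Lemma \ref{lem:upper}. Theorem \ref{thm:finite} therefore holds for any data-dependent distribution with finite first moment that satisfies the bound of that lemma. This includes the exact posterior, which minimizes $F$ without constraint. If the bound is exceeded by at most $cs_0\log p$, as for an approximate minimizer, the theorem holds with $K+2c$ in place of $K$.

The algorithm in Section 4 of \cite{rsc} is based on a surrogate objective. It replaces $\ell$ by the bound $\ell_\eta\leq\ell$ of Jaakkola and Jordan \cite{jaakkola}, given for $\eta\in\R^n$ by
$$\ell_\eta(\theta)=\sum_{i=1}^n\Big[\log\Psi(\eta_i)-\frac{\eta_i}2+\Big(Y_i-\frac12\Big)x_i^T\theta-\omega(\eta_i)\big((x_i^T\theta)^2-\eta_i^2\big)\Big].$$
Here $\omega(u)=\tanh(u/2)/(4u)\leq1/8$ and $\omega(0)=1/8$. See \cite{ghosh} for risk bounds for this surrogate under Gaussian priors. Expanding at $\eta=X\theta_0$ gives
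$$\ell(\theta_0)-\ell_\eta(\theta)=\sum_{i=1}^n\omega(\eta_i)(x_i^Th)^2-\xi^Th.$$
Hence any minimizer $(\tilde Q,\tilde\eta)$ of $\KL(Q\|\Pi)-\int\ell_\eta\,dQ$ over $\Q\times\R^n$ satisfies
$$F(\tilde Q)\leq\KL(\tilde Q\|\Pi)+\int\big[\ell(\theta_0)-\ell_{\tilde\eta}\big]d\tilde Q\leq\KL(Q_0\|\Pi)+\frac18\int\|Xh\|_2^2\,dQ_0.$$
The right-hand side is the quantity bounded in the proof of Lemma \ref{lem:upper}, so Theorems \ref{thm:main} and \ref{thm:finite} hold for $\tilde Q$ with the same constants.

\end{document}
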